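# Low-Rank Impulse Control of Matrix Brownian Motion: Exact Average-Cost Solution and the Scope of Band Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driftless Brownian motion with quadratic running cost is controlled by impulses that carry fixed and proportional costs and whose directions lie in a prescribed symmetric set. Under the long-term average criterion we solve in closed form the case of a standard Brownian $m\times n$ matrix with squared Frobenius running cost, in which a correction is charged for its rank and its nuclear norm. It is optimal to lower the largest singular value to one threshold whenever it reaches another. We then characterize the problems in which a band policy, meaning a two-threshold rule of this kind that never throws the state out of its band, is average-cost optimal. The directions must admit an abstract singular value decomposition, and the running cost must be matched to it. Under discounting, with standard noise and running cost $|x|^2$, band policies are optimal at all small discount rates only when the problem splits into identical radial problems.

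**Keywords:** Impulse control · Infinite dimensional linear programming · Matrix Brownian motion · Singular values · Band policies

## 1 Introduction

A controller who pays a fixed fee for each intervention must let errors build up and then remove them in jumps. For a one-dimensional Brownian motion with convex running cost, a control band is the best way to do so [6, 11]. Helmes, Stockbridge and Zhu obtained the band for a quadratic cost, under the discounted [12] and long-term average [13] criteria, by imbedding the problem in a linear program over measures and reducing that program to a nonlinear optimization. This paper determines how far the resulting band policy extends to higher dimensions.

The answer includes a new exactly solvable problem. Let the entries of an $m\times n$ matrix $X$ be driven by independent standard Brownian motions. Charge the squared Frobenius norm $|X|^2$ per unit time, and charge $k_1\operatorname{rank}Y+k_2\|Y\|_*$ for a correction $Y$, where $\|\cdot\|_*$ is the nuclear norm. This idealizes the tracking of a matrix by low-rank updates with error feedback, as in [18]. We show that the long-term average cost is minimized by lowering the largest singular value to $z_*$ whenever it reaches $y_*$, where

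$$(y_*-z_*)^3(y_*+z_*)=2(m+n+1)k_1,\qquad 2y_*z_*(y_*+z_*)=(m+n+1)k_2. \tag{1}$$

This follows from a general sufficient condition for the average-cost optimality of a band policy, as defined below (Theorem 7). We prove that the condition is also necessary (Theorem 14). Theorem 17 gives the corresponding characterization for small discount rates, with standard noise and running cost $|x|^2$.

In several dimensions there is a regularity theory for impulse control [7], but exact solutions are rare. Those known to us separate into one-dimensional problems [15], are radial [3], or have a single fixed cost and an ellipsoidal boundary [1, 4, 9]. The last group already uses a quartic test function. Altarovici, Reppen and Soner [2] remark that their ergodic problem seems to be explicitly solvable only in one dimension or without proportional costs. Cai, Rosenbaum and Tankov [5] develop the linear program in any dimension and collect its one-dimensional solutions. The matrix problem has both kinds of cost, and for $m,n\ge2$ it is neither separable nor radial.

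Let $W$ be a driftless Brownian motion in $\mathbb R^N$ with nonsingular covariance $\Sigma$ and augmented natural filtration $\{\mathcal F_t\}$. Write $Af=\frac12\operatorname{tr}(\Sigma D^2f)$ and $\nu=\operatorname{tr}\Sigma$. Fix a compact set $\mathcal D=-\mathcal D$ of unit vectors spanning $\mathbb R^N$, whose elements we call *atoms*. A policy consists of stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity and $\mathcal F_{\tau_k}$-measurable impulses $Y_k$, each a multiple of an atom. The controlled process is

$$X(t)=x_0+W(t)+\sum_k I_{\{\tau_k\le t\}}Y_k .$$

Simultaneous impulses are applied in order and charged separately.

The running cost $c_0$ is a positive definite quadratic form. An impulse from $x$ to $x'$ costs $c_1(x,x')=k_1+k_2|x-x'|$, where $k_1>0$ and $k_2\ge0$. With $C(t)$ the total cost incurred on $[0,t]$, the two criteria are

$$J_0=\limsup_{t\to\infty}\frac1t\,\mathbb E_{x_0}C(t),\qquad J_\alpha=\mathbb E_{x_0}\int_{[0,\infty)}e^{-\alpha t}\,dC(t)\quad(\alpha>0). \tag{2}$$

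Their infima over all policies are denoted by $\lambda^*$ and $V_\alpha(x_0)$.

Define the norm $\|x\|=\max_{a\in\mathcal D}\langle a,x\rangle$, and call a maximizing atom *active* at $x$. Put $G_y=\{x:\|x\|<y\}$. A pair $(y,z)$ with $|z|<y$ is a *band* if

$$\|x-(y-z)a\|\le y\quad\text{whenever }\|x\|=y\text{ and }a\text{ is active at }x. \tag{3}$$

The corresponding *band policy* acts whenever the state satisfies $\|x\|\ge y$. It subtracts $(\|x\|-z)a$ for an active atom $a$, chosen by a Borel rule, and repeats until the state lies in $G_y$. Rules that violate (3) are admissible, but we do not call them band policies.

Five observations will be used throughout. First, $\lambda^*$ does not depend on $x_0$, because $N$ impulses suffice to move any point to any other.

Second, the norm is differentiable at $x$ exactly when one atom is active there, and that atom is the gradient. If $a$ is active at $x$, it is the only active atom at $x+\varepsilon a$ for $\varepsilon>0$. The residuals

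$$R_a=\{x-\|x\|a:\ a\text{ is active at }x\}$$

form a convex cone orthogonal to $a$.

Third, each impulse of a band policy lowers $|x|^2$ by at least $y^2-z^2$, with equality after time zero by (3). Dynkin's formula for $|x|^2$, stopped at the $k$th impulse, shows that impulses do not accumulate. Their number $\mathcal N(t)$ on $[0,t]$ satisfies

$$(y^2-z^2)\,\mathbb E_x\mathcal N(t)=\nu t+|x|^2-\mathbb E_x|X(t)|^2,\qquad x\in G_y. \tag{4}$$

Fourth, let $a$ be active at $x\in G_y$. The first impulse occurs no later than the exit of $\langle a,x+W\rangle$ from $(-y,y)$. Hence, with $C_\Sigma$ depending only on $\Sigma$,

$$\mathbb E_x\tau_1\le C_\Sigma\,(y^2-\|x\|^2). \tag{5}$$

Finally, if $X$ follows a band policy $(y,z)$ and $\theta>0$, then $\theta X(t/\theta^2)$ follows a band policy $(\theta y,\theta z)$. We call it the *$\theta$-dilate*.

## 2 Restricted Problem and Measure Formulation

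Call a family $a_1,\dots,a_r$ of atoms a *frame* if

$$\sum_i|\langle a_i,b\rangle|\le1\qquad\text{for every }b\in\mathcal D. \tag{6}$$

Taking $b=a_j$ shows that a frame is orthonormal.

**Condition 1.**

*(a) Every $x$ can be written as $\sum_i s_ia_i$ with a frame $(a_i)$ and $s_1\ge s_2\ge\cdots\ge0$.*

*(b) The function $q(x)=\sum_i s_i^4$ is a polynomial.*

*(c) $c_0=\gamma Aq$ for some $\gamma>0$.*

We pad the $s_i$ with zeros to form $s(x)\in\mathbb R^N$ and call them the *singular values* of $x$. For even $f$ with $f(0)=0$, write $f^\sharp(x)=\sum_i f(s_i(x))$. The next lemma shows that these objects are well defined. It adapts standard arguments for matrices [14] and for Fan–Theobald–von Neumann systems [10].

**Lemma 2.** *Assume Condition 1(a).*

*(i) The vector $s(x)$ is determined by $x$, and $|s(x)-s(x')|\le|x-x'|$. Moreover $s_1(x)=\|x\|$, and any atom active at $x$ can serve as $a_1$.*

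*(ii) If $f$ is convex, so is $f^\sharp$. If $f'$ is locally Lipschitz, then $f^\sharp\in C^1$ and $\nabla f^\sharp(x)=\sum_i f'(s_i)a_i$.*

*Proof.* Let $x=\sum s_ia_i$ and $x'=\sum s_j'b_j$. By (6), the matrix $P_{ij}=|\langle a_i,b_j\rangle|$ is doubly substochastic, so

$$\langle x,x'\rangle\le\sum P_{ij}s_is_j'\le\sum s_is_i'.$$

This gives the Lipschitz bound and, with $x'=x$, uniqueness. The equality $s_1=\|x\|$ follows from (6). If $a$ is active at $x$, it is the only active atom at $x+a$ and so leads the expansion of $x+a$. Subtracting $a$ gives the required expansion of $x$.

For convex $f$, Jensen's inequality gives

$$\sum_i f(\langle a_i,x'\rangle)\le\sum_{i,j}P_{ij}f(s_j')\le f^\sharp(x'),$$

with equality at $x'=x$. Thus $f^\sharp$ is a maximum of convex functions. If $f$ is also differentiable, $\sum f'(s_i)a_i$ is a subgradient at $x$.

When $f'$ is $L$-Lipschitz, apply this to $Ls^2/2\pm f(s)$. Both functions $L|x|^2/2\pm f^\sharp$ are convex, so $f^\sharp$ is $C^1$ with the stated gradient. The local case follows by changing $f$ outside a bounded interval. □

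**Example 3.** In these examples $\Sigma=I$, and matrices carry the Frobenius inner product.

(i) Let $\mathcal D$ consist of the real $m\times n$ matrices $uv^\top$ with $|u|=|v|=1$. The singular value decomposition gives (a), since $\sum_i|u^\top u_i||v^\top v_i|\le1$. Here $q(X)=\operatorname{tr}[(XX^\top)^2]$. The part of $q(X+H)$ that is quadratic in $H$ is

$$2\operatorname{tr}(XX^\top HH^\top)+2\operatorname{tr}(X^\top XH^\top H)+2\operatorname{tr}(XH^\top XH^\top). \tag{7}$$

Averaging over a standard Gaussian $H$ gives $Aq=2(m+n+1)|X|^2$.

(ii) For real symmetric $n\times n$ matrices with atoms $\pm uu^\top$, the spectral theorem gives (a). The same calculation gives $Aq=(2n+3)|X|^2+(\operatorname{tr}X)^2$.

(iii) Let $P_0,\dots,P_m$, $m\ge1$, be a Clifford system [8], that is, symmetric matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$. Let $\mathcal D$ consist of the unit vectors fixed by some $P=\sum\theta_iP_i$ with $|\theta|=1$. Setting $\omega(x)=\sum\langle P_ix,x\rangle^2$, we have

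$$\|x\|^2=\max_P\tfrac12\big(|x|^2+\langle Px,x\rangle\big)=\tfrac12\big(|x|^2+\sqrt{\omega(x)}\big).$$

Split $x=s_1a_1+s_2a_2$ along the eigenspaces of a maximizing $P$. If $s_2>0$, anticommutation and maximality give $\langle P'a_i,a_j\rangle=0$ for each $P'$ in the span of the system orthogonal to $P$. Hence $\omega(a_1\pm a_2)=0$ and $\|a_1\pm a_2\|=1$, which is (6). Finally $q=(|x|^4+\omega)/2$ and $Aq=(N+2m+4)|x|^2$.

Assume Condition 1 for the rest of this section, and write $Bf(x,x')=f(x)-f(x')$. Consider first a policy with finite average cost whose positions, including those before and after each impulse, stay in a bounded set. Divide by $t$ the expected occupation measure on $[0,t]$ and the expected counting measure of the pairs (pre-impulse position, post-impulse position). By Dynkin's formula, each weak limit point $(\mu_0,\mu_1)$ as $t\to\infty$ is feasible for

$$\begin{cases}\text{Min.}&\int c_0\,d\mu_0+\int c_1\,d\mu_1\\ \text{S.t.}&\int Af\,d\mu_0=\int Bf\,d\mu_1\quad\forall f\in C^2,\qquad\mu_0(\mathbb R^N)=1,\end{cases} \tag{8}$$

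and $J_0$ is the largest objective value among these limit points. Following [12, 13], we use one test function, $\gamma q$, to eliminate $\mu_0$ and retain only the constraint from another, $|x|^2$:

$$\begin{cases}\text{Min.}&\int(c_1+\gamma Bq)\,d\mu_1\\ \text{S.t.}&\int(|x|^2-|x'|^2)\,\mu_1(dx\times dx')=\nu .\end{cases} \tag{9}$$

### 2.1 Nonlinear Optimization and Partial Solution

By Lemma 2(i), the impulse in (3) replaces a singular value $y$ by $|z|$ and leaves the others unchanged. Every pair with $|z|<y$ is therefore a band. Both integrands in (9) are constant on its impulses, so the band policy has average cost

$$F(y,z)=\nu\,\frac{k_1+k_2(y-z)+\gamma(y^4-z^4)}{y^2-z^2}.$$

**Proposition 4.** *The function $F$ has a unique minimizer $(y_*,z_*)$ on $\{|z|<y\}$. It is the only solution there of*

$$\gamma(y-z)^3(y+z)=k_1,\qquad 4\gamma\,yz(y+z)=k_2. \tag{10}$$

*Moreover $z_*\ge0$, and $F(y_*,z_*)=\nu\beta$ with $\beta=2\gamma(y_*^2+y_*z_*+z_*^2)$.*

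*Proof.* In the positive variables $\delta=y-z$ and $\zeta=y+z$,

$$\frac F\nu=\frac{k_1}{\delta\zeta}+\frac{k_2}{\zeta}+\frac\gamma2(\delta^2+\zeta^2). \tag{11}$$

This function is strictly convex and has compact sublevel sets. Its first-order conditions are $\gamma\delta^3\zeta=k_1$ and $\gamma\zeta(\zeta^2-\delta^2)=k_2$, which are (10). The second gives $z_*\ge0$, and substitution gives the value. □

### 2.2 Full Solution

A general policy may use impulses unrelated to the current frame, and one such impulse can change every singular value. The following lemma limits the effect. For matrices it is the classical interlacing under rank-one perturbations [17]. Let $\#_\ell(x)$ be the number of singular values of $x$ exceeding $\ell$.

**Lemma 5.** *If $x'-x$ is a multiple of an atom $a$, then $|\#_\ell(x)-\#_\ell(x')|\le1$ for all but finitely many $\ell>0$.*

*Proof.* Put $p_k=\sum s_i^{2k}$. Lemma 2 gives $\langle\nabla p_k,\nabla q\rangle=8k\,p_{k+1}$, so every $p_k$ is a polynomial. By Newton's identities, so is

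$$\Pi(\ell,\rho)=\prod_{i=1}^N\big(\ell^2-s_i(x+\rho a)^2\big).$$

Also $|s(x+\rho a)-(|\rho|,0,\dots,0)|\le|x|$. Hence $\Pi$ has degree at most two in $\rho$, and its coefficient of $\rho^2$ is

$$-\lim_{\rho\to\pm\infty}\prod_{i\ge2}\big(\ell^2-s_i(x+\rho a)^2\big).$$

It follows that $s_2,\dots,s_N$ have the same limits at both ends of the line.

Choose $\ell>0$ different from these limits and from the singular values of $x$ and $x'$. Then $\#_\ell(x+\rho a)$ takes the same value near $\rho=\pm\infty$, and it is locally constant away from the roots of the quadratic $\Pi(\ell,\cdot)$. If $j$ singular values equal $\ell$ at a root, the count changes by at most $j$ across it. Since the $s_i$ are Lipschitz, that root has multiplicity at least $j$.

Away from the roots, the count therefore has total variation at most two. Because it ends where it begins, any two of its values there differ by at most one. □

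The dual of (8) seeks the largest $\lambda$ for which some function $V$ satisfies $c_0+AV\ge\lambda$ and $BV\le c_1$. Let $f$ be the even continuous function that equals $\beta s^2-\gamma s^4$ on $[0,y_*]$ and has slope $k_2$ on $[y_*,\infty)$. By (10),

$$2\beta s-4\gamma s^3=k_2+4\gamma(y_*-s)(s-z_*)(s+y_*+z_*). \tag{12}$$

Thus $f'$ is bounded and Lipschitz. Since $f'$ is concave on $[0,y_*]$, we have $0\le f'(s)\le2\beta s$ for $s\ge0$. Furthermore,

$$\int_0^\infty(f'-k_2)^+ds=\int_{z_*}^{y_*}(f'-k_2)\,ds=\gamma(y_*-z_*)^3(y_*+z_*)=k_1. \tag{13}$$

Define $\widehat V=f^\sharp$. It is Lipschitz, and $0\le\widehat V\le\beta|x|^2$.

**Proposition 6.** *We have $c_0+A\widehat V\ge\nu\beta$ in the sense of distributions, with equality on $G_{y_*}$. Every impulse satisfies $B\widehat V\le c_1$, with equality for the impulses of the band policy $(y_*,z_*)$.*

*Proof.* Write $f(s)=\beta s^2-\gamma s^4+e(s)$. The function $e$ vanishes on $[-y_*,y_*]$ and is convex by (12). Thus $\widehat V=\beta|x|^2-\gamma q+e^\sharp$, where $e^\sharp$ is convex and vanishes on $G_{y_*}$. The first assertion follows from Condition 1(c).

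For the second, split $f=f_1+f_2$ into even functions vanishing at zero, with $f_1'=\min(f',k_2)$ and $f_2'=(f'-k_2)^+$ on $[0,\infty)$. For any atom $a$, Lemma 2 and (6) give

$$|\langle\nabla f_1^\sharp,a\rangle|\le k_2\sum_i|\langle a_i,a\rangle|\le k_2,$$

so $Bf_1^\sharp(x,x')\le k_2|x-x'|$. Lemma 5 and (13) give

$$Bf_2^\sharp(x,x')=\int_0^\infty f_2'(\ell)\,[\#_\ell(x)-\#_\ell(x')]\,d\ell\le k_1 .$$

Finally, the band policy replaces a singular value $s\ge y_*$ by $z_*$, and $f(s)-f(z_*)=k_1+k_2(s-z_*)$. □

**Theorem 7.** *Under Condition 1, the band policy $(y_*,z_*)$ minimizes $J_0$ over all policies and from every initial position. The optimal value is*

$$\lambda^*=2\nu\gamma\,(y_*^2+y_*z_*+z_*^2).$$

*Proof.* Convolve $\widehat V$ with an even nonnegative mollifier of radius $\varepsilon$. The result is smooth with bounded derivatives. It satisfies the impulse inequality, which is translation invariant, and it satisfies the differential inequality with $\nu\beta-O(\varepsilon^2)$ in place of $\nu\beta$.

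Apply Dynkin's formula and let $\varepsilon\to0$. For $\alpha\ge0$ and any policy with $\mathbb E C(t)<\infty$, we obtain

$$\widehat V(x_0)+\nu\beta\int_0^te^{-\alpha s}ds\le\mathbb E\left[\int_{[0,t]}e^{-\alpha s}dC(s)+\alpha\int_0^te^{-\alpha s}\widehat V(X(s))\,ds+e^{-\alpha t}\widehat V(X(t))\right]. \tag{14}$$

For the band policy equality holds, by Proposition 6 and because $\widehat V$ is a polynomial on the closure of $G_{y_*}$.

Take $\alpha=0$. If $J_0<\infty$, then $\mathbb E|X(t)|^2$, and hence $\mathbb E\widehat V(X(t))$, is bounded along some sequence $t\to\infty$. Dividing (14) by $t$ along that sequence gives $J_0\ge\nu\beta$. The band policy attains this value by Proposition 4. □

**Corollary 8.** *Consider a standard Brownian real $m\times n$ matrix with running cost $|X|^2$ and correction cost $k_1\operatorname{rank}Y+k_2\|Y\|_*$. The singular value band policy determined by (1) is average-cost optimal, and*

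$$\lambda^*=\frac{mn}{m+n+1}\,(y_*^2+y_*z_*+z_*^2).$$

*If $k_2=0$, then $z_*=0$ and $\lambda^*=mn\sqrt{2k_1/(m+n+1)}$.*

*Proof.* A representation of $Y$ as a sum of rank-one matrices has at least $\operatorname{rank}Y$ terms, whose norms sum to at least $\|Y\|_*$. The singular value decomposition attains both bounds. The problem is therefore Example 3(i), with $\nu=mn$ and $\gamma=1/(2(m+n+1))$. □

**Remark 9.** When $k_2=0$, one may also treat the cost $\operatorname{tr}(X^\top KX)$ for any positive definite $K$. Choose $M>0$ with $(n+1)M^2+(\operatorname{tr}M)M=K$; diagonalizing $K$ reduces this to a monotone scalar equation for $\operatorname{tr}M$. Multiplication by $M^{1/2}$ preserves rank. By (7), the process $M^{1/2}X$ satisfies Condition 1 with $\gamma=1/2$ and $\nu=n\operatorname{tr}M$. For $n=1$ this recovers the ellipsoid of [1, 4, 9].

## 3 Necessity of the Condition

We now drop Condition 1. The plan is to compare a nearly optimal band policy with its dilates, which forces its relative value function to be a quartic polynomial in the limit. A similar use of $x\cdot\nabla$ appears in Weinberger's treatment of Serrin's overdetermined problem [19]. No smoothness of $\partial G_y$ is needed here.

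### 3.1 Long-Term Behavior of Band Policies

**Lemma 10.** *Let $\Theta\subset\{|z|<y\}$ be compact, and let $O$ be a closed ball contained in $G_y$ for all $(y,z)\in\Theta$. There is $p>0$ such that, for every band policy with parameters in $\Theta$ and every initial point in $G_y$, the law of $X(2)$ dominates $p$ times the uniform law on $O$.*

*Proof.* Let $\sigma$ be the first time at which $\|X\|\le y-\varepsilon$. The interval $[0,\sigma\wedge1)$ is covered by periods between impulses that begin, by time $1$, at points with $\|x\|>y-\varepsilon$. By (4), (5) and the strong Markov property, $\mathbb E(\sigma\wedge1)=O(\varepsilon)$ uniformly. Fix $\varepsilon$ so that $\mathbb P(\sigma<1)\ge1/2$.

The transition density of Brownian motion killed on leaving $G_y$ has a positive lower bound for times in $[1,2]$, starting points with $\|x\|\le y-\varepsilon$, and end points in $O$. By scaling, the bound is uniform over $\Theta$. The strong Markov property at $\sigma$ completes the proof. □

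By Doeblin's theorem, each band policy has an invariant law $\pi$ to which it converges exponentially fast in total variation. The constants are uniform over $\Theta$ and over initial points in $G_y$. For a polynomial $g$ and $\alpha\ge0$, set

$$\bar g=\int g\,d\pi,\qquad U_\alpha g(x)=\int_0^\infty e^{-\alpha t}\,[\mathbb E_xg(X(t))-\bar g]\,dt .$$

The function $U_\alpha g$ and its first two $\alpha$-derivatives are bounded uniformly in $x$, $\alpha$ and $(y,z)\in\Theta$. For integrable stopping times $\sigma$,

$$U_\alpha g(x)=\mathbb E_x\left[\int_0^\sigma e^{-\alpha t}(g(X(t))-\bar g)\,dt+e^{-\alpha\sigma}U_\alpha g(X(\sigma))\right]. \tag{15}$$

This is the strong Markov property when $\alpha>0$, and the case $\alpha=0$ follows by taking a limit. Using exit times of balls shows that $U_\alpha g$ is smooth on $G_y$ and satisfies $(A-\alpha)U_\alpha g=\bar g-g$.

**Lemma 11.** *Take band policies with $(y_j,z_j)\to(y,z)$, where $|z|<y$, and numbers $0\le\alpha_j\to0$. Let $u_j$ be $U_{\alpha_j}g$ for the $j$th policy. Along a subsequence, the means $\bar g_j$ converge to some $\bar g$, and the $u_j$ converge with their derivatives, locally uniformly on $G_y$, to a solution of $Au=\bar g-g$. If $u$ is a polynomial, then*

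$$u(ya+\rho w)=u(za+\rho w)\qquad(a\in\mathcal D,\ w\in R_a,\ \rho\in\mathbb R). \tag{16}$$

*Proof.* Convergence follows from the uniform bounds and interior elliptic estimates. It suffices to prove (16) for small $\rho>0$. Then $\xi=ya+\rho w$ has $\|\xi\|=y$ with $a$ as its only active atom, and $\xi'=za+\rho w$ lies in $G_y$.

Start the $j$th policy at $(1-\varepsilon)\xi$. By (5), $\mathbb E\tau_1=O(\varepsilon)$ for large $j$. Atoms active near $\xi$ are near $a$, by compactness of $\mathcal D$. Hence $X(\tau_1)\to\xi'$ in probability as $j\to\infty$ and then $\varepsilon\to0$. Equation (15) with $\sigma=\tau_1$ gives $u(\xi)=u(\xi')$. □

### 3.2 Characterization of Optimal Bands

**Proposition 12.** *Suppose some sequence of band policies has average costs tending to $\lambda^*$. Then $c_0=\gamma Aq$ for some $\gamma>0$ and a quartic form $q$ such that $T=\frac14\nabla q$ satisfies*

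$$T(sa+w)=s^3a+T(w),\qquad\langle T(w),a\rangle=0\qquad(a\in\mathcal D,\ w\in R_a,\ s\in\mathbb R). \tag{17}$$

*Proof. Step 1: passage to a limit.* By (4), a band policy costs at least $\nu k_1/(y^2-z^2)$ per unit time. Each of its impulses lowers $|x|^4$ by at least $y^2(y^2-z^2)$, while $A|x|^4\le6\nu|x|^2$. Dynkin's formula under $\pi$ therefore gives $6\int|x|^2d\pi\ge y^2$.

The parameters thus stay in a compact subset of $\{|z|<y\}$, and we may assume that they converge to $(y,z)$. Apply Lemma 11 with $g=c_0$ and $\alpha_j=0$, obtaining limits $u$ and $\bar c>0$. Define

$$b(\theta)=\frac{k_1+k_2\theta(y-z)}{\theta^2(y^2-z^2)},\qquad\lambda(\theta)=\theta^2\bar c+\nu b(\theta),\qquad v_\theta(x)=\theta^4u(x/\theta)+b(\theta)|x|^2,$$

and define $\lambda_j(\theta)$ and $v_{j,\theta}$ in the same way from the $j$th policy. By (4) and (15), the $\theta$-dilate of that policy satisfies

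$$\mathbb E_xC(t)=\lambda_j(\theta)t+v_{j,\theta}(x)-\mathbb E_xv_{j,\theta}(X(t)),\qquad x\in G_{\theta y_j}. \tag{18}$$

Consequently $\lambda(\theta)\ge\lambda^*=\lambda(1)$. So $\lambda'(1)=0$, that is, $b'(1)=-2\bar c/\nu$.

*Step 2: $u$ is a polynomial.* We claim that

$$\dot v:=\partial_\theta v_\theta|_{\theta=1}=4u-x\cdot\nabla u-2(\bar c/\nu)|x|^2$$

is constant on $G_y$. Otherwise there are closed balls $O,O'\subset G_y$ and $\varepsilon>0$ with $\max_O\dot v+2\varepsilon\le\min_{O'}\dot v$. For $\theta>1$ close to $1$ and then $j$ large, the difference $\psi=v_{j,\theta}-v_{j,1}$ satisfies

$$\max_O\psi-\min_{O'}\psi\le-\varepsilon(\theta-1).$$

Start at the origin with the $j$th policy and inspect the state at even integer times. Switch to the $\theta$-dilate on finding the state in $O$, switch back on finding it in $O'$, and repeat. By Lemma 10, a switch occurs at each inspection with conditional probability at least some $p>0$, independent of $j$ and $\theta$.

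When (18) is summed over successive periods, a switch to the dilate contributes $\psi$ and a switch back contributes $-\psi$. Round trips occur at rate at least $p/4$. The average cost is therefore at most

$$\max\{\lambda_j(1),\lambda_j(\theta)\}-p\varepsilon(\theta-1)/4 .$$

Letting $j\to\infty$ gives $\lambda(\theta)-\lambda(1)\ge p\varepsilon(\theta-1)/4$, which contradicts $\lambda'(1)=0$.

The claim says that $Q=u(0)+(\bar c/\nu)|x|^2-u$ satisfies $x\cdot\nabla Q=4Q$. Since $Q$ is smooth at the origin, it is a quartic form. Also $AQ=c_0$. By (16),

$$Q(ya+\rho w)-Q(za+\rho w)=(\bar c/\nu)(y^2-z^2).$$

Compare powers of $\rho$, using $y^i\ne z^i$ for $i\ge1$. With $\gamma=\bar c/(\nu(y^2+z^2))$ and $q=Q/\gamma$, we obtain

$$q(sa+w)=s^4+q(w). \tag{19}$$

*Step 3: the gradient.* Put $\delta=y-z$. Whenever $x$ and $x-\delta a$ lie in $G_y$,

$$v_1(x)-v_1(x-\delta a)\le k_1+k_2\delta. \tag{20}$$

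Otherwise, for all large $j$, the function $v_{j,1}$ violates (20) by at least some $\varepsilon>0$ on a fixed ball. Add the impulse $-\delta a$ to the $j$th policy at every even time when the state is in that ball. By (18) and Lemma 10, the average cost falls by at least $p\varepsilon/2$ for some fixed $p>0$. This is impossible for large $j$.

For small $\rho>0$, (16) gives equality in (20) at the boundary point $\xi=ya+\rho w$. The norm has gradient $a$ there, so the gradient of the left side of (20) at $\xi$ is parallel to $a$. Hence

$$T(ya+\rho w)-T(za+\rho w)\in\mathbb Ra .$$

Comparing powers of $\rho$ shows that the component of $T(sa+w)$ orthogonal to $a$ does not depend on $s$. Its component along $a$ is $s^3$ by (19). This proves (17). □

The remaining step is deterministic. We recover the singular value decomposition by matching pursuit [16], using the gradient flow of $q$ to show that the pursuit terminates.

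**Proposition 13.** *If a quartic form $q$ satisfies (17), then Condition 1(a) holds and $q=\sum_i s_i^4$.*

*Proof.* Let $\Phi_t$ be the flow of $\dot x=-T(x)$. By (17), $\langle b,T(x)\rangle=\|x\|^3$ for every atom $b$ active at $x$. The norm therefore has right derivative $-\|x\|^3$ along the flow. So the flow exists for all $t\ge0$, and

$$\|\Phi_tx\|=\phi_t(\|x\|),\qquad\text{where }\phi_t(s)=s(1+2ts^2)^{-1/2}. \tag{21}$$

We first show that active atoms stay active. Suppose that $a$ is the only active atom at $x$, and put $x_t=\Phi_tx$. Since $\Phi_t$ is a local diffeomorphism, (21) shows that the norm is differentiable at $x_t$. Its gradient $a(t)$ satisfies

$$D\Phi_t(x)^\top a(t)=\phi_t'(\|x\|)\,a .$$

Differentiating in $t$ gives $\dot a(t)=DT(x_t)a(t)-3\|x_t\|^2a(t)$. The right side vanishes, by differentiating (17) in $s$. Thus $a(t)=a$.

For a general active atom $a$, apply this to $x+\varepsilon a$ and let $\varepsilon\to0$. Equation (17) now shows that $x_t-\|x_t\|a$ also solves the flow equation. Therefore

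$$\Phi_tx=\phi_t(\|x\|)\,a+\Phi_t(x-\|x\|a), \tag{22}$$

and the two terms are orthogonal.

Given $w_1=x\ne0$, choose $a_j$ active at $w_j$, and set $s_j=\|w_j\|$ and $w_{j+1}=w_j-s_ja_j$. Continue as long as $w_j\neq0$. By (21), (22) and equivalence of norms,

$$\sum_j\phi_t(s_j)^2\le|\Phi_tx|^2\le\text{const}\cdot\phi_t(s_1)^2 .$$

Since $2t\,\phi_t(s)^2\to1$ for every $s>0$, the procedure stops after finitely many steps, say $r$. The limits

$$e_j=\lim_{t\to\infty}\sqrt{2t}\,\Phi_tw_j=a_j+\dots+a_r$$

satisfy $\|e_j\|=1$ and $|e_j|^2=r-j+1$. Each term of $|e_j|^2=\sum_{i\ge j}\langle a_i,e_j\rangle$ is at most one, so each equals one. Thus $a_i$ is active at $e_j$, and $e_j-a_i\in R_{a_i}$, whenever $j\le i$.

For $j<i$, the atom $a_j=e_j-e_{j+1}$ therefore lies in the span of $R_{a_i}$. In particular the $a_i$ are orthonormal. The polynomial identity (17) extends from the convex cone $R_{a_i}$ to its span. Removing $a_r,a_{r-1},\dots$ in turn gives

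$$T\Big(\sum\rho_ia_i\Big)=\sum\rho_i^3a_i\qquad\text{for all real }\rho_i .$$

Hence $q(x)=\langle T(x),x\rangle=\sum s_i^4$.

Finally, every $e=\sum\pm a_i$ satisfies $T(e)=e$. Pairing with an atom active at $e$ gives $\|e\|^3=\|e\|$, so $\|e\|=1$. As the signs are arbitrary, this is (6). □

**Theorem 14.** *Fix $k_1>0$ and $k_2\ge0$. The following are equivalent.*

*(i) Some band policy minimizes $J_0$.*

*(ii) Some sequence of band policies has average costs tending to $\lambda^*$.*

*(iii) Condition 1 holds.*

*Proof.* Statement (i) implies (ii) trivially. Propositions 12 and 13 show that (ii) implies (iii), and Theorem 7 shows that (iii) implies (i). □

Optimality of a band for one pair $(k_1,k_2)$ thus implies it for every pair. The running cost, by contrast, is determined up to a factor. For the symmetric matrices of Example 3(ii) with $n\ge2$, a band policy is optimal for the cost $(2n+3)|X|^2+(\operatorname{tr}X)^2$, and none is optimal for $|X|^2$.

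## 4 Discounted Criterion

In this section $\Sigma=I$ and $c_0(x)=|x|^2$, so that $N=1$ is the problem of [12]. The average-cost solution has an explicit guarantee at every discount rate.

**Proposition 15.** *Under Condition 1, the band policy $(y_*,z_*)$ satisfies, for all $\alpha>0$ and $x_0$,*

$$J_\alpha\le\frac{\lambda^*}{\alpha}+\widehat V(x_0)\le(1+\alpha\beta)\,V_\alpha(x_0).$$

*Proof.* Let $t\to\infty$ in (14). The equality case and $\widehat V\ge0$ give the first inequality. For any policy with finite discounted cost, $\liminf_{t\to\infty}e^{-\alpha t}\mathbb E|X(t)|^2=0$. The bound $\widehat V\le\beta|x|^2$ then gives the second. □

Taking $\delta=\zeta=\gamma^{-1/3}$ in (11) shows that $\beta=O((m+n)^{-1/3})$ in the matrix problem with fixed $k_1,k_2$. At a fixed discount rate, the policy (1) is therefore asymptotically optimal for large matrices. Exact optimality is much more restrictive.

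Say that $\mathcal D$ *splits* if it is the union of the unit spheres of mutually orthogonal subspaces of a common dimension.

**Lemma 16.** *Assume Condition 1. If $A(\sum_i s_i^6)$ is a multiple of $q$, then $\mathcal D$ splits.*

*Proof.* Let $\tilde q$ be the symmetric four-linear form of $q$. Let $L(x,x')$ be the matrix of $\tilde q(x,x',\cdot,\cdot)$, and put $L_x=L(x,x)$. Convexity of $q$ gives $L_x\ge0$.

With $T=\frac14\nabla q$, we have $\sum s_i^6=|T|^2$ and $\Delta T=x/\gamma$. Hence $A|T|^2=9|L_x|^2+q/\gamma$. The hypothesis thus says that $|L_x|^2=c\,q(x)$ for a constant $c$. Evaluating at $x+\rho v$ and comparing coefficients of $\rho^2$ gives

$$4|L(x,v)|^2+2\operatorname{tr}(L_xL_v)=6c\,\langle L_xv,v\rangle .$$

So $L_xv=0$ implies both $L(x,v)=0$ and $L_vL_x=0$.

Let $E$ be the range of $L_x$, and take $v'\in E$ and $v\perp E$. The implication gives $L_vv'=0$, and a second application gives $L(v,v')=0$. Thus $q$ is additive over $E\oplus E^\perp$.

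Choose an orthogonal decomposition $E_1\oplus\dots\oplus E_r$ of $\mathbb R^N$ into nonzero subspaces over which $q$ is additive, with $r$ maximal. Since $q\le|x|^4$ with equality at atoms, each atom lies in a single $E_i$.

Suppose two atoms $a,b$ of one frame lie in the same $E_i$. The range of $L_a$ lies in $E_i$ and contains $T(a)=a$. It is orthogonal to $b$, because $q(a+\rho b)=1+\rho^4$. This decomposes $E_i$ further, contrary to maximality.

The expansion of a unit vector in $E_i$ therefore has only one nonzero term, so that vector is an atom. It follows that $q=\sum|x_i|^4$, where $x_i$ is the component of $x$ in $E_i$. Then $Aq=\sum2(\dim E_i+2)|x_i|^2$, and Condition 1(c) makes the dimensions equal. □

**Theorem 17.** *Let $\Sigma=I$ and $c_0=|x|^2$, and fix $k_1>0$, $k_2\ge0$. The following are equivalent.*

*(i) For every $\alpha>0$, some band policy minimizes $J_\alpha$ from all initial positions.*

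*(ii) The same holds for a sequence of discount rates $\alpha_j\to0$.*

*(iii) $\mathcal D$ splits.*

*Proof.* Clearly (i) implies (ii). Assume (ii), and let $\pi_j$ and $\lambda_j$ be the invariant law and average cost of the $j$th policy.

*Step 1: Condition 1 holds.* The identity $\alpha J_\alpha=\alpha^2\int_0^\infty e^{-\alpha t}\,\mathbb EC(t)\,dt$ gives $\limsup_{\alpha\to0}\alpha V_\alpha(0)\le\lambda^*$. Moving to the origin at time zero gives $V_\alpha(x)\le V_\alpha(0)+M(1+|x|^2)$, with $M$ independent of $\alpha$. Hence

$$\lambda_j=\alpha_j\int V_{\alpha_j}\,d\pi_j\le\alpha_jV_{\alpha_j}(0)+M\alpha_j(1+\lambda_j),$$

so $\lambda_j\to\lambda^*$. Theorem 14 gives Condition 1. By (11), the bands converge to $(y_*,z_*)$.

*Step 2: dilation.* Fix a large $j$ and write $\alpha=\alpha_j$. The polynomials

$$g_0=\frac{|x|^2}{\alpha}+\frac N{\alpha^2},\qquad h=\frac{N+\alpha|x|^2}{\gamma}+\alpha^2q$$

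satisfy $(\alpha-A)g_0=|x|^2$ and $(\alpha-A)h=\alpha^3q$. For the $\theta$-dilate of the $j$th policy and $x\in G_{\theta y_j}$, put

$$r_\theta(x)=\mathbb E_x\int_0^\infty e^{-\alpha t}q(X(t))\,dt=\frac{\theta^4\bar q_j}{\alpha}+\theta^6(U_{\alpha\theta^2}q)(x/\theta).$$

This is differentiable in $\theta$, by the smoothness and bounds in Sect. 3.1.

On the impulses of the dilate, $c_1$, $Bg_0$ and $Bh>0$ are constants. Apply Dynkin's formula to $g_0$ and $h$, and eliminate the expected discounted number of impulses. The discounted cost of the dilate is then

$$g_0(x)+\Gamma(\theta)\,[h(x)-\alpha^3r_\theta(x)],\qquad\Gamma=\frac{c_1-Bg_0}{Bh}.$$

We have $\Gamma(1)\ne0$, since otherwise $V_\alpha(0)=N/\alpha^2$, contrary to Step 1. For each $x\in G_{y_j}$ the cost is minimal at $\theta=1$. Therefore $\partial_\theta r_\theta|_{\theta=1}=\kappa_j(h-\alpha^3r_1)$ for a constant $\kappa_j$. With $u_j=U_\alpha q$, this reads

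$$\frac{4\bar q_j}{\alpha}+6u_j-x\cdot\nabla u_j+O(\alpha)=\frac{\kappa_j}{\gamma}\,\big[N+\alpha|x|^2+O(\alpha^2)\big],$$

uniformly in $x$ and $j$. At $x=0$ it gives $\kappa_j\alpha/\gamma=4\bar q_j/N+O(\alpha)$. Subtracting the equation at $x=0$ leaves

$$6\,(u_j-u_j(0))-x\cdot\nabla u_j=\frac{4\bar q_j}{N}|x|^2+O(\alpha).$$

*Step 3: the limit.* Pass to limits $u$ and $\bar q$ by Lemma 11. The smooth function $S=u(0)+(\bar q/N)|x|^2-u$ satisfies $x\cdot\nabla S=6S$ and $AS=q$, so it is a form of degree six.

The argument that led from (16) to (19) gives $S(sa+w)=cs^6+S(w)$, with $c$ independent of $a$ and $w$. Iterating along a frame gives $S=c\sum s_i^6$, and $c\ne0$ because $AS=q$. Lemma 16 yields (iii).

It remains to show that (iii) implies (i). This is the radial version of the one-dimensional solution in [12]; for $k_2=0$ see also [3]. Let $d$ be the common dimension of the subspaces. Let $p_0(|x|)$ be the regular radial solution of $\frac12\Delta p_0=\alpha p_0$ in $\mathbb R^d$ with $p_0(0)=1$. It is a power series in $|x|^2$ with positive coefficients.

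For $c>0$, put $f_c(s)=s^2/\alpha+d/\alpha^2-c\,p_0(s)$. Then $f_c'$ is strictly concave on $[0,\infty)$, vanishes at zero and tends to $-\infty$. The integral $\int_0^\infty(f_c'-k_2)^+ds$ is continuous in $c$, tends to infinity as $c\to0$ and vanishes for large $c$. Choose $c$ so that it equals $k_1$, and let $z<y$ be the endpoints of the interval $\{s\ge0:f_c'(s)>k_2\}$.

Let $\hat f=f_c$ on $[0,y]$, continued linearly with slope $k_2$. Then $\hat f$ is nondecreasing and $\hat f(s)-\hat f(s')\le k_1+k_2|s-s'|$, with equality when $s\ge y$ and $s'=z$. The function

$$H(s)=\tfrac12\hat f''+\frac{d-1}{2s}\hat f'-\alpha\hat f+s^2$$

vanishes on $(0,y)$ and is convex on $(y,\infty)$. Moreover,

$$H(y+)=-\tfrac12f_c''(y)\ge0,\qquad H'(y+)=-\tfrac12f_c'''(y)-\frac{d-1}{2y}f_c''(y)\ge0 .$$

Thus $H\ge0$.

Let $x_i$ be the components of $x$ in the subspaces. The Lipschitz $C^1$ function $V=\sum_i\hat f(|x_i|)$ satisfies $\alpha V-AV\le c_0$ in distributions and $BV\le c_1$. Both are equalities under the band policy $(y,z)$. Mollification and Dynkin's formula, as in Theorem 7 and Proposition 15, show that this policy is optimal. □

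In particular, for the matrix problem with $m,n\ge2$, no band policy is optimal from all initial positions once the discount rate is small enough. We have not determined the exact discounted optimum in that case. Proposition 15 gives it to within the factor $1+\alpha\beta$.
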